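# The cost of integration in contraction analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental stability can be certified by a contraction metric, defined on the tangent bundle, or by an incremental Lyapunov function, defined on pairs of states. For systems with inputs, we show that the first certificate can be far cheaper than the second. We construct polynomial systems of fixed degree, with bounded states and inputs, whose contraction metrics solve semidefinite programs of polynomial size. For one family, every polynomial incremental Lyapunov function has exponentially many terms. For another, no incremental Lyapunov function can be evaluated by polynomial-size circuits, unless such circuits factor Blum integers. If unbounded inputs are allowed, well-conditioned metrics on boxes always yield tractable incremental Lyapunov functions if and only if NP ⊆ P/poly. If the state space is also noncompact, a system with a computable metric may have no computable incremental Lyapunov function.

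## I. Introduction

There are two ways to certify that solutions driven by the same input approach each other. The incremental approach of Angeli [3] seeks a function of two states that decays along pairs of solutions. The differential approach of Lohmiller and Slotine [2], developed into a Lyapunov theory by Forni and Sepulchre [1], seeks a function of a state and a tangent vector that decays along the variational equation. Integration along curves turns the second certificate into the first.

The case for the differential approach therefore rests on cost. Forni and Sepulchre motivate their framework by the expectation that a metric is often much easier to write down than a distance, and they support it by experience with applications [1, Sections I and VI-A]. Later work has established conditions under which the two approaches certify the same systems [4], [5]. We know of no proof that one of them is cheaper.

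It is not enough to observe that geodesics are hard to compute. An incremental Lyapunov function need not be a geodesic distance, or a distance at all, and strict contraction leaves much freedom to choose a simpler one. A proof must exclude all choices at once.

The present paper gives such a proof. Its results, for the classes of systems defined in Section III, are as follows.

| Setting | Cost of an incremental Lyapunov function |
|---|---|
| Well-conditioned metric on a box, no input | Polynomial-size circuits suffice |
| Polynomial system and metric, bounded states and inputs, sum-of-squares certificate | A polynomial one may need exponentially many terms; any one may be as hard as factoring Blum integers |
| Well-conditioned metric on a box, unbounded inputs allowed | Polynomial-size circuits always suffice if and only if NP ⊆ P/poly |
| Computable metric, unbounded input, noncompact region | There may be no computable one |

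In every lower bound the metric is diagonal, and differs from a constant matrix by less than one percent in a single entry.

The lower bounds share one mechanism. A curve that joins two solutions can retain information that both of its endpoints have lost. A differential certificate reads that information at each point of the curve. A function of the endpoints alone must reconstruct its effect.

Sections II and III fix the notation and the two kinds of certificates. Section IV describes the mechanism, and Section V proves the main theorem. Section VI compares it with earlier work. Unbounded inputs and noncompact regions are treated in Sections VII and VIII.

## II. Notation and preliminaries

Most objects come in families indexed by an integer $n$. A quantity is *poly* if it is bounded by a polynomial in $n$. The symbols $M,M_0,M_1,\dots$ denote poly positive integers. A *box* is a product of compact intervals whose number and integer endpoints are poly. A polynomial is *moderate* if its degree is bounded independently of $n$ and its coefficients are rational, of poly magnitude and bit length.

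Let $(x,u)$ range over a box and let $\delta x$ be free. We write $p\preceq q$, and call the inequality *certified*, if $q-p$ is a sum of squares of polynomials, each multiplied by a product of the affine functions that define the box. The degree of this representation must be bounded independently of $n$, and its coefficients must be poly. We use four rules.

- **(R1)** Poly many certified inequalities can be added. Boundedly many inequalities of the form $p\succeq0$ can be multiplied.
- **(R2)** A moderate $g(x,u)$ satisfies $\pm g\preceq M$ for some $M$.
- **(R3)** Given poly many moderate $g_{ij}(x,u)$ and $\epsilon=1/\mathrm{poly}$, there is $M$ such that $\sum g_{ij}\xi_i\zeta_j\preceq\epsilon|\xi|^2+M|\zeta|^2$ for all vectors $\xi,\zeta$ of moderate polynomials.
- **(R4)** A moderate multi-affine polynomial in boundedly many variables is $\succeq0$ if it is nonnegative at the vertices of the box.

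Rule (R2) follows, monomial by monomial, from
$$2(AA'\pm\xi\xi')=(A+\xi)(A'\pm\xi')+(A-\xi)(A'\mp\xi').$$
Rule (R3) follows by completing squares and applying (R2). Rule (R4) follows by interpolating the values at the vertices.

P/poly is the class of problems solved by Boolean circuits of polynomial size. A circuit *separates* disjoint sets $\mathcal A,\mathcal B\subset\{0,1\}^n$ if it outputs one on $\mathcal A$ and zero on $\mathcal B$. Two formulas $\phi_A(r,z)$ and $\phi_B(r,w)$ with unsatisfiable conjunction define the disjoint sets
$$
\mathcal A=\{r:\exists z\ \phi_A(r,z)\},\qquad \mathcal B=\{r:\exists w\ \phi_B(r,w)\}. \tag{1}
$$
We call $z$ and $w$ *witnesses*.

A *Frege refutation* derives a contradiction using a fixed finite, sound and complete set of propositional rules. Up to a polynomial change of size, we may use only the connectives $\neg,\wedge$ and assume that the refutation is a tree [7, Section 4.4]. We need the following theorem of Bonet, Pitassi and Raz. A Blum integer is a product of two primes congruent to 3 modulo 4.

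**Fact 1** [8]. *If Blum integers cannot be factored by polynomial-size circuits, there are formulas $\phi_A\wedge\phi_B$ with polynomial-size Frege refutations whose sets (1) are not separated by polynomial-size circuits.*

Adding one witness variable for each subformula, we may take both formulas to be conjunctions of clauses with at most three literals (3-CNFs).

## III. Two kinds of certificates

Consider a system
$$
\dot x=f(x,u),\qquad x\in\mathcal C\subset\mathbb R^N,\quad u\in\mathcal U, \tag{2}
$$
where $f$ is smooth, inputs are piecewise smooth, and $\mathcal C$ is convex and forward invariant.

A *contraction metric of rate* $\lambda\in(0,1]$ is a smooth function $V(x,\delta x)=\delta x^TG(x)\delta x$, with $G\ge I$, such that
$$
\dot V:=\frac{\partial V}{\partial x}f+\frac{\partial V}{\partial\delta x}\frac{\partial f}{\partial x}\delta x\le-2\lambda V \tag{3}
$$
for all $x\in\mathcal C$, $u\in\mathcal U$ and $\delta x$. It is a quadratic Finsler-Lyapunov function in the sense of [1]. Let $d$ be the distance obtained by minimizing $\int V^{1/2}$ over curves in $\mathcal C$. Transporting curves by the flow, as in [1, Theorem 1], shows that $d$ decays at least like $e^{-\lambda t}$ along any two solutions with a common input.

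**Definition 1.** A function $W:\mathcal C\times\mathcal C\to\mathbb R$ is an *incremental Lyapunov function* if there is a class $\mathcal K$ function $\kappa$ such that
$$
W(x_1(t),x_2(t))-W(x_1(0),x_2(0))\le-\int_0^t\kappa(|x_1-x_2|)\,dt'
$$
along any two solutions with a common input.

We omit the regularity and the bounds required in [3], which only strengthens the lower bounds. The distance $d$ satisfies Definition 1.

For pairs $P,P'$ of distinct states, write $P\to P'$ if a common input steers $P$ to $P'$ in a time of at least one.

**Definition 2.** A family of incremental Lyapunov functions is *tractable* if circuits of size polynomial in $n$ and $k$ compute, at pairs with $k$-bit coordinates, approximations $\widetilde W$ of $W$ such that $\widetilde W(P')<\widetilde W(P)$ whenever $P\to P'$.

Exact evaluation qualifies. So does any approximation that is accurate enough to show the decay.

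**Definition 3.** A family of systems with contraction metrics is

- *well conditioned* if each $\mathcal C$ is a box, the quantities $1/\lambda$, $\sup\|G\|$ and the Lipschitz constant of $G$ are poly, and circuits of size polynomial in $n$ and $k$ evaluate $f$ and $G$ to $k$ bits at $k$-bit arguments;
- *polynomial* if, in addition, each $\mathcal U$ is a box and the entries of $f$ and $G$ are moderate;
- *certified* if, in addition, $V\succeq|\delta x|^2$ and $\dot V\preceq-2\lambda V$.

For fixed $\lambda$, the last two conditions are linear in $G$ and in the Gram matrices of the squares. They form a semidefinite program of polynomial size, of the kind introduced for contraction in [6]. For a certified family this program has a poly bounded solution. It can therefore be solved in polynomial time, up to a residual that is absorbed by doubling $G$ and halving $\lambda$.

Passing from $W$ to $V$ is easy in the smooth exponential case. Suppose that $W$ is smooth, comparable to $|x_1-x_2|^2$, and satisfies $\dot W\le-2\lambda W$. Letting two solutions approach each other shows that a multiple of $\lim_{t\to0}t^{-2}W(x,x+t\delta x)$ is a contraction metric. Our question concerns the other direction.

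**Example 1.** The circuit $C(x)\dot x=-x+u$, with $1\le C\le2$ and $x,u\in\mathbb R$, contracts $V=C(x)^2\delta x^2$. If $W$ is a smooth incremental Lyapunov function, the coefficient of $u$ in $\dot W$ must vanish. Hence $W$ is a function of the charge difference $\int_{x_2}^{x_1}C$, and an integration cannot be avoided. For a Lipschitz capacitance, however, a numerical quadrature is cheap. The absence of a closed formula says little about cost.

The next proposition limits what a lower bound can assert.

**Proposition 1.** *A well-conditioned family has tractable incremental Lyapunov functions if (a) its systems have no input, or (b) NP ⊆ P/poly.*

*Proof.* Choose $\rho=1/\mathrm{poly}$ so that $V(\cdot,\delta x)$ varies by a factor of at most $1+\lambda/100$ over a Euclidean distance $2\rho$.

(a) The function $H(x)=V(x,f(x))^{1/2}$ decays at rate $\lambda$, since $f(x(t))$ solves the variational equation. Integrating the speeds of two solutions gives $H(x_1)+H(x_2)\ge\lambda d$. Set
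$$
W=\min(d,\rho)\Big(1+\frac{H(x_1)+H(x_2)}{\lambda\rho}\Big).
$$
Both factors are nonincreasing, and $\dot W\le-\lambda d$ almost everywhere.

Let $P\to P'$. If $d(P')\le\rho/2$, the first factor drops by a ratio of at least $1+\lambda$. Otherwise the fraction is at least $1/2$ at $P'$, and the second factor drops by a ratio of at least $1+\lambda/3$. These drops survive when $d$ is replaced by $V(x_1,x_2-x_1)^{1/2}$, since this changes $\min(d,\rho)$ by a factor of at most $1+\lambda/100$.

(b) Take $W=d$. Cut a nearly shortest curve into poly many arcs of length at most $\rho$, and replace the arcs by chords. This shows that $d$ is approximated, with relative error below $\lambda/10$, by the minimum of $\sum_iV(p_i,p_{i+1}-p_i)^{1/2}$ over polygons with poly many edges, each shorter than $2\rho$. Since $d\ge2^{-k}$, the vertices and the sum may be rounded to polynomially many bits. The minimum is then found by binary search with an NP oracle. ∎

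Thus a separation for well-conditioned families needs inputs. An unconditional separation against all circuits would prove P ≠ NP.

## IV. A switch with a hidden memory

We say that a system *encodes* $(\mathcal A,\mathcal B)$ if there are pairs of states $P_0(r),P_1(r)$ such that
$$
P_0(r)\to P_1(r)\ \text{ for } r\in\mathcal A,\qquad P_1(r)\to P_0(r)\ \text{ for } r\in\mathcal B,
$$
with the two solutions staying at Euclidean distance one. In our constructions these pairs are explicit affine functions of $r$. Every incremental Lyapunov function then satisfies
$$
W(P_0(r))-W(P_1(r))\ \begin{cases}\ge\kappa(1),&r\in\mathcal A,\\ \le-\kappa(1),&r\in\mathcal B.\end{cases} \tag{4}
$$
Two evaluations of $W$ therefore separate the sets. The difficulty is to encode a hard pair while keeping the metric simple.

Fix a smooth $\tau:[0,1]\to[0,3]$ with integral one and $\tau(0)=\tau(1)=0$. Let $\beta(s)=\int_0^s\tau-s$. All our systems are cascades
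$$
\dot y=f_y(y,u),\qquad \dot s=\varepsilon\big(\beta(s)-4\Pi(y,u)s\big),\qquad \dot h=f_h(y,s,h,u), \tag{5}
$$
with $s\in[0,1]$ and $\Pi\ge0$. We call $y$ the *register*, $s$ the *switch*, $h$ the *memory*, and $\Pi$ the *penalty*.

While $\Pi=0$, the switch has stable equilibria at $s=0$ and $s=1$, so two solutions can stay apart. Contraction will hold because the register cannot avoid the penalty for long. The metric needs a proof of this fact only where $\beta'=\tau-1$ is not negative, hence away from $s=0$ and $s=1$. The memory supplies the proof there.

In the next lemma, $\mathring\Omega=\partial_y\Omega\,f_y+\partial_h\Omega\,f_h$ is the derivative of $\Omega$ with the switch frozen.

**Lemma 1.** *Suppose that $\partial_yf_y=-\mathsf L(u)$, where $\mathsf L\ge I$ is diagonal, and put $E=\delta y^T\mathsf L\,\delta y$. Suppose that the following hold for some $M\ge1$.*

- **(H1)** $-(\partial_y\Pi\,\delta y)\,\delta s\le\frac1{100}(1+\Pi)\delta s^2+ME$.
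- **(H2)** *A constant diagonal form $S(\delta h)$, with coefficients in $[1,M]$, satisfies $\dot S\le-S/M+M(\delta s^2+E)$.*
- **(H3)** *A smooth $\Omega(y,s,h)$ satisfies $|\Omega|\le M$, $|\partial_s\Omega|\le M$ and $\mathring\Omega\le\frac12+\tau(\Pi-1)$.*

*Set $\varepsilon=1/(400M)$ and $\Lambda=8M/\varepsilon$. Then*
$$
V=(\Lambda+M)|\delta y|^2+\Lambda(1+2\varepsilon\Omega)\,\delta s^2+S(\delta h) \tag{6}
$$
*is a contraction metric of rate $\varepsilon/32$. If the data are moderate, and the inequalities above and $\Pi\ge0$ are certified, then $V\succeq|\delta x|^2$ and (3) is certified.*

*Proof.* Let $\omega=1+2\varepsilon\Omega$, so that $|\omega-1|\le1/200$. The variational equation gives
$$
\frac d{dt}(\omega\,\delta s^2)=2\varepsilon\Theta\,\delta s^2-8\varepsilon\omega s\,(\partial_y\Pi\,\delta y)\,\delta s,
$$
where
$$
\Theta=\mathring\Omega+\tau-1-4\Pi+\varepsilon\big[\partial_s\Omega\,(\beta-4\Pi s)+2\Omega(\tau-1-4\Pi)\big].
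$$
By (H3), the terms outside the bracket sum to at most $-\frac12-\Pi$. Since $|\beta|\le1$, the bracket is at most $12M(1+\Pi)$. Hence $\Theta\le-\frac14(1+\Pi)$.

Using (H1) and $0\le\omega s\le2$, we obtain
$$
\frac d{dt}(\omega\,\delta s^2)\le-\frac\varepsilon4\delta s^2+E.
$$
Together with (H2) and $\frac d{dt}|\delta y|^2=-2E$, this gives
$$
\dot V\le-(\Lambda+M)E-M\delta s^2-S/M\le-\frac\varepsilon{16}V.
$$

Each step adds inequalities or multiplies boundedly many of them. The fixed univariate bounds on $\tau$ and $\beta$ are certified, as is every nonnegative polynomial on an interval. The last assertion follows from (R1) and the identity used for (R2). ∎

The only nonconstant entry of (6) lies within one percent of a constant.

## V. A separation theorem for polynomial systems

**Theorem 1.** *The following hold with vector fields of degree at most nine and metrics of the form (6), with entries of degree at most six.*

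*(a) There is a certified family, of dimension $N=3n+4$, for which every polynomial incremental Lyapunov function has degree at least $n$ and at least $2^n$ monomials.*

*(b) If Blum integers cannot be factored by polynomial-size circuits, there is a certified family with no tractable incremental Lyapunov functions.*

*(c) If every polynomial family has tractable incremental Lyapunov functions, then any two disjoint sets in NP are separated by polynomial-size circuits.*

Part (a) is unconditional. It gives an exponential gap between the two approaches when certificates are sought among polynomials. Part (b) places no restriction on the form of $W$. In both parts, a metric can be found from the vector field in polynomial time. All gains and time constants are poly, so the hardness does not come from exponential differences of scale.

We first put the disjointness of $\mathcal A$ and $\mathcal B$ in algebraic form, and then build the system.

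### A. Algebraic descriptions

Let $r\in[0,1]^n$ and $z,w\in[0,1]^m$. A *gate* is a further variable $e_j\in[0,1]$ with a target $F_j=1-e'$ or $F_j=e'e''$. Its arguments $e',e''$ are coordinates of $(r,z,w)$ or earlier gates. Its *residual* is $\eta_j=e_j-F_j$. We draw a wire $i\to j$ for each occurrence of the gate $e_i$ in $F_j$.

An *algebraic description* of $(\mathcal A,\mathcal B)$ consists of a list of gates and two moderate polynomials $Q_A(r,z)$, $Q_B(r,w)$, of degree at most three and nonnegative on the cube, such that:

- for $r\in\mathcal A$, the polynomial $Q_A(r,\cdot)$ has a Boolean zero, and likewise for $\mathcal B$ and $Q_B$;
- the number of directed paths among the gates is poly;
- for some moderate $g_j$, the following holds on the whole cube:
$$
Q_A(r,z)+Q_B(r,w)\ge70-\sum_jg_j\eta_j. \tag{7}
$$

The description is *certified* if (7) is. The constant 70 is only a convenient normalization.

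**Lemma 2.**

*(a) The strings of odd and of even parity have a certified description with $m=n$ and no gates.*

*(b) The sets (1) have a certified description if $\phi_A,\phi_B$ are 3-CNFs whose conjunction has a polynomial-size Frege refutation.*

*(c) They have a description for any polynomial-size 3-CNFs with unsatisfiable conjunction.*

*Proof.* We obtain (7) with 1 in place of 70, and then rescale. The *indicator* of a Boolean condition means its multi-affine extension.

(a) Put $z_0=w_0=0$. Let $\pi_i(r,z)$ be the indicator of $z_i\ne z_{i-1}\oplus r_i$, and set
$$Q_A=\sum_i\pi_i(r,z)+1-z_n,\qquad Q_B=\sum_i\pi_i(r,w)+w_n.$$
Let $\Delta_i$ be the indicator of $z_i\ne w_i$. Rule (R4) gives $\Delta_i\preceq\Delta_{i-1}+\pi_i(r,z)+\pi_i(r,w)$ and $1\preceq\Delta_n+1-z_n+w_n$. Add these inequalities.

(c) Let $\pi_C$ be the indicator that the clause $C$ fails. Let $Q_A$ and $Q_B$ be the sums of the $\pi_C$ over the two formulas. Their sum is multi-affine and at least one at every vertex, hence at least one on the cube.

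(b) Take a tree-like refutation. Introduce a gate for each compound subformula, and write $e_\varphi$ for the variable that represents $\varphi$. The number of paths ending at a gate is at most the size of its formula. Let $\pi_j$ be the indicator of $e_j\ne F_j$.

Consider an inference with premises $\varphi_i$ and conclusion $\varphi$. Soundness and (R4) give
$$
1-e_\varphi\preceq\sum_i(1-e_{\varphi_i})+\sum_j\pi_j,
$$
where $j$ runs over the boundedly many gates displayed in the rule. In the same way, $1-e_C\preceq\pi_C+\sum\pi_j$ for an initial clause, and $e_\bot\preceq\sum\pi_j$ for the final contradiction, which we take to be of constant size. Adding over the tree gives
$$
1\preceq M\sum_C\pi_C+M\sum_j\pi_j. \tag{8}
$$

It remains to replace $\pi_j$ by residuals. Let $b(\xi)=\xi(1-\xi)$. The polynomial $\pi_j-\eta_j^2$ vanishes at Boolean points, so it is a polynomial combination of the $b(\xi)$ for the at most three variables involved. By (R2), $\pi_j\preceq\eta_j^2+M\sum b(\xi)$.

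Next, $b(e_j)-b(F_j)$ is a multiple of $\eta_j$, and
$$
b(1-e')=b(e'),\qquad b(e'e'')=e''\,b(e')+e'^2\,b(e'')\preceq b(e')+b(e'').
$$
Apply these relations down each formula. This uses poly many additions and does not raise the degree. Inequality (8) becomes, for a larger $M$,
$$
1\preceq M\Big(\sum_C\pi_C+\sum_ib(r_i)+\sum_ib(z_i)+\sum_ib(w_i)\Big)+\sum_jg_j\eta_j.
$$
Assign the clauses of $\phi_B$ and the terms $b(w_i)$ to $Q_B$, and the other terms in the parentheses to $Q_A$, keeping the factor $M$. ∎

### B. The encoding

**Proposition 2.** *If $(\mathcal A,\mathcal B)$ has an algebraic description, it is encoded by a polynomial family with the degrees stated in Theorem 1. The dimension is $n+2m+4$ plus the number of gates. The family is certified if the description is.*

*Proof.* We treat the certified case. In the other case, read $\preceq$ as $\le$. The proof has four steps.

*(i) The system.* The register is $y=(r,w,a,\theta,c)$, with $a,\theta,c\in[-1,2]$. The memory is $h=(z,e)$. The input consists of a point $u_y$ in the box of the register, three modes $p_1,p_2,p_3\in[0,2]$, and a slack $v\in[0,4]$. In (5), take $\tau=6s(1-s)$ and
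$$
\dot y=L(u_y-y),\qquad
\dot z=-K_1\tau p_1(z-w)-\nu z,\qquad
\dot e=-K_2\tau\eta-\nu e. \tag{9}
$$

A dotted coordinate of $y$ now stands for the corresponding entry of $L(u_y-y)$. Define
$$
\begin{aligned}
\mu&=\big(2a\dot a-2ap_1+p_2,\ \ \dot\theta-p_2+p_3,\ \ \dot r,\ \ a\dot w,\ \ p_1\theta\big),\\
\Gamma&=40\dot c+p_2\big(Q_A(r,w)+1\big)+p_3\big(Q_B(r,w)-70\big)+M_1|\mu|^2,\\
\Pi&=(\Gamma+6+v)^2.
\end{aligned} \tag{10}
$$
The vector field has degree at most nine. It does not point outward on any face, so the state box is forward invariant.

Choose a poly $L\ge2$ so large that moving a Boolean zero of $Q_A(r,\cdot)$ or $Q_B(r,\cdot)$ to the nearest point $\bar w$ of $[1/L,1-1/L]^m$ gives a value of at most one. The other constants are chosen in step (iii).

*(ii) The two routes.* Both states of $P_0(r)$ have
$$y=(r,\tfrac12\mathbf 1,0,0,1),\qquad h=0.$$
One has $s=0$ and the other has $s=1$. The pair $P_1(r)$ is the same, except that $(\theta,c)=(1,0)$.

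For $r\in\mathcal A$, run the phases A1–A4 below from $P_0(r)$, with $\bar w$ obtained from a zero of $Q_A$. For $r\in\mathcal B$, run B1–B3 from $P_1(r)$, with $\bar w$ obtained from a zero of $Q_B$. Each phase lasts one unit of time. Motions "from … to …" are linear in time. Unlisted coordinates are constant and unlisted modes are zero.

| Phase | Motion | Mode | $\dot c$ |
|---|---|---|---|
| A1, B1 | $w$ from $\frac12\mathbf 1$ to $\bar w$ | | $-1/4$ |
| A2 | $a$ from 0 to 1 | $p_1=1$ | $-1/4$ |
| A3 | $a$ from 1 to 0, with $\theta=1-a^2$ | $p_2=2a$ | $-1/4$ |
| B2 | $\theta$ from 1 to 0 | $p_3=1$ | $3/2$ |
| A4, B3 | $w$ from $\bar w$ to $\frac12\mathbf 1$ | | $-1/4$ |

The input $u_y=y+\dot y/L$ stays in its box. In every phase $\mu=0$ and $-10\le\Gamma\le-6$, so $v=-6-\Gamma$ is admissible and gives $\Pi=0$. The switches therefore stay at 0 and 1. There $\tau=0$, so both memories stay at zero. The system encodes $(\mathcal A,\mathcal B)$.

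*(iii) The function $\Omega$.* The difference $Q_A(r,z)-Q_A(r,w)$ is a moderate combination of the $z_i-w_i$. By (R3), there is $M_0$ with
$$
Q_A(r,z)\preceq Q_A(r,w)+1+M_0|z-w|^2. \tag{11}
$$
Set $K_1=8mM_0$ and
$$
R=M_0a^2|z-w|^2+\theta Q_A(r,z)+40c.
$$
Differentiate along (9), and use the entries of $\mu$ to eliminate $a\dot a$ and $\dot\theta$. This gives
$$
\begin{aligned}
\dot R={}&2M_0p_1|z-w|^2(a-K_1\tau a^2)+p_2\big(Q_A(r,z)-M_0|z-w|^2\big)\\
&-p_3Q_A(r,z)+40\dot c+\sum_i\tilde g_i\mu_i-\nu\,\partial_zR\,z,
\end{aligned} \tag{12}
$$
where the $\tilde g_i$ are moderate and do not depend on $M_1$, $K_2$ or $\nu$.

We bound the terms of (12) in turn.

- Since $\tau a-K_1\tau^2a^2\preceq1/(4K_1)$, the first term multiplied by $\tau$ is $\preceq1/8$.
- The second term is $\preceq p_2(Q_A(r,w)+1)$, by (11).
- The third term is $\preceq p_3(Q_B(r,w)-70)+1+M_2|\eta|^2$ for some $M_2$, by (7) and (R3).
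- By (R3), we can choose $M_1$ so that $\sum\tilde g_i\mu_i\preceq1+M_1|\mu|^2$.
- By (R2), we can choose $\nu=1/\mathrm{poly}$ so that the last term multiplied by $\tau$ is $\preceq1/8$.

Completing the square in (10) gives $\Gamma\preceq\Pi-5$. Hence
$$
\tau\dot R\preceq\tfrac14+\tau\big(\Gamma+2+M_2|\eta|^2\big)\preceq\tfrac14+\tau\big(\Pi-1+M_2|\eta|^2\big). \tag{13}
$$

To remove the residuals from (13), let $J=\partial\eta/\partial e$ and define
$$\rho_j=1+\sum_{i\to j}\rho_i,\qquad \sigma_i=1+\sum_{i\to j}\sigma_j.$$
These numbers count paths, so they are poly. Let $\bar\rho=\max_j\rho_j$, and let $D$ be the diagonal matrix with entries $D_j=\bar\rho\,\sigma_j/\rho_j\ge1$. We claim that
$$
2\xi^TDJ\xi\succeq|\xi|^2. \tag{14}
$$
The diagonal entries of $J$ equal one. Each wire $i\to j$ contributes to $J_{ji}$ a coefficient $\alpha$ with $\pm\alpha\preceq1$, and
$$-2\alpha\xi_i\xi_j\preceq\frac{\rho_i}{\rho_j}\xi_j^2+\frac{\rho_j}{\rho_i}\xi_i^2.$$
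After summing over the wires, the coefficient of $\xi_j^2$ that remains is
$$
2D_j-D_j\frac{\rho_j-1}{\rho_j}-\bar\rho\,\frac{\sigma_j-1}{\rho_j}=\frac{D_j+\bar\rho}{\rho_j}\ge1.
$$
This proves (14).

Along (9), $\dot\eta$ equals $-K_2\tau J\eta$ plus moderate terms that do not depend on $K_2$. Therefore $Y=\eta^TD\eta$ satisfies
$$\dot Y\preceq-K_2\tau|\eta|^2+M_3,$$
with $M_3$ independent of $K_2$. Set $K_2=4M_2M_3$ and
$$
\Omega=\tau R+\frac{Y}{4M_3}.
$$
By (13), $\mathring\Omega\preceq\frac12+\tau(\Pi-1)$. The polynomial $\Omega$ is moderate and has degree at most six, so (H3) holds.

*(iv) The remaining hypotheses.* Here $\mathsf L=LI$, and (H1) is an instance of (R3). By (9), (14) and (R3),
$$
\begin{aligned}
\tfrac d{dt}|\delta z|^2&\preceq-\nu|\delta z|^2+M(\delta s^2+E),\\
\tfrac d{dt}\,\delta e^TD\,\delta e&\preceq-\nu\,\delta e^TD\,\delta e+M\big(|\delta z|^2+\delta s^2+E\big).
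\end{aligned}
$$
Thus $S=(2M/\nu)|\delta z|^2+\delta e^TD\,\delta e$ satisfies (H2) with a larger poly constant. None of these constants depends on $\varepsilon$, and Lemma 1 completes the proof. ∎

*Proof of Theorem 1.* If a system from Proposition 2 has a tractable $W$, comparing $\widetilde W(P_0(r))$ with $\widetilde W(P_1(r))$ gives a polynomial-size circuit that separates the encoded sets. Part (b) therefore follows from Lemma 2(b) and Fact 1. Part (c) follows from Lemma 2(c), since the strings of length $n$ in an NP set have the form (1) by the Cook–Levin theorem.

For (a), use Lemma 2(a), and let $W$ be a polynomial. By (4), the polynomial $p(r)=W(P_0(r))-W(P_1(r))$ is positive on odd strings and negative on even strings. Reduce it modulo $r_i^2=r_i$. For each $I\subset\{1,\dots,n\}$, the coefficient of $\prod_{i\in I}r_i$ is
$$
\sum_{I'\subset I}(-1)^{|I|-|I'|}p(\mathbf 1_{I'}).
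$$
All terms of this sum are nonzero and have the same sign, so all $2^n$ coefficients are nonzero. Each monomial of $W$ contributes to at most one of them, and the coefficient with $|I|=n$ requires degree at least $n$. ∎

**Remark 1.** Along route A, the interior of a curve joining the two solutions copies the witness into $z$, and keeps it after the register has been cleared. The metric only checks this witness, through the term $\theta Q_A(r,z)$. The endpoints never receive it.

**Remark 2.** Theorem 1 applies to every certificate that reduces to Definition 1 when the two inputs agree. This includes incremental input-to-state Lyapunov functions, and exponentially decaying functions $\|\Phi(x_1)-\Phi(x_2)\|$ built from a continuous embedding $\Phi$.

It also includes incremental storage functions for the supply $\gamma^2|u_1-u_2|^2-|x_1-x_2|^2$, for any $\gamma$. By (R3), a multiple of (6) is a differential storage for the supply $\gamma^2|\delta u|^2-|\delta x|^2$, with $\gamma$ poly. The separation thus extends to the differential dissipativity theory anticipated in [1].

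## VI. Comparison with earlier work

Wu and Duan [4] and Kawano and Besselink [5] relate incremental and differential descriptions of exponential stability. Their results concern the existence of certificates. Theorem 1 concerns size, in a setting where both kinds exist.

Lower bounds are known for ordinary Lyapunov functions. A globally asymptotically stable polynomial system may have no polynomial Lyapunov function [10]. Stable switched linear systems may need polynomial Lyapunov functions of arbitrarily high degree [11], and exponential degree bounds for polynomial systems appear in [12]. These results do not compare the two approaches. In particular, linear systems cannot separate them, because $V(0,x_1-x_2)$ is then an incremental Lyapunov function.

Several ingredients of the proof are borrowed. The factor $1+2\varepsilon\Omega$ is a corrector of the kind used in averaging theory [13, Chapter 10]. The memory $z$ plays the role of a history variable in program verification [14]. The count of monomials for parity is due to Minsky and Papert [9]. Checking contraction on nearby pairs only is also the principle of path coupling for Markov chains [15].

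The use of cryptography to rule out efficient separation of provably disjoint sets is due to Krajíček and Pudlák [16] and to Bonet, Pitassi and Raz [8]. A sum-of-squares refutation in the original variables does yield an efficient separator [17]. This explains the gates in (9): they compute quantities that depend on both witnesses.

## VII. Unbounded inputs

With bounded inputs, Theorem 1(c) and Proposition 1(b) leave a gap between separating disjoint NP sets and solving NP. An unbounded input closes the gap, because it lets the register inspect every candidate witness in unit time.

**Theorem 2.** *Every well-conditioned family, with unbounded input sets allowed, has tractable incremental Lyapunov functions if and only if NP ⊆ P/poly.*

*Proof.* One direction is Proposition 1(b). For the other, let $\phi(r,z)\in\{0,1\}$, with $z\in\{0,1\}^m$, be the verifier of a set in NP. We encode this set and its complement.

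*(i) A counter.* Identify $z$ with an integer below $2^m$. Add a register $\ell\in[0,1]^{m+1}$, whose vertices are numbered by the reflected Gray code, so that consecutive vertices are adjacent.

Let $T(\ell,z)$ be the multi-affine indicator, in $\ell$, that the number of $\ell$ is at most $z$. Let $T_*(\ell)$ be the indicator that this number equals $2^m$. Then $T+T_*\le1$. A finite automaton decodes and compares the numbers in one pass over the bits, so $T$ is computed by a product of $m+1$ matrices of fixed size.

Fix a smooth, efficiently computable step $\sigma$, equal to 0 below $3/8$, to $1/2$ near $1/2$, and to 1 above $5/8$. Let $\chi(\xi)=\prod_i(2\sigma(\xi_i)-1)^2$, and let $[\cdot]$ denote rounding to a vertex. With $\hat r=(r,\ell)$, define
$$
\begin{aligned}
Q_A(\hat r,z)&=70\Big(1-\chi(r,z)\,\phi([r],[z])\,T(\sigma(\ell),[z])\Big),\\
Q_B(\hat r)&=70\big(1-T_*(\sigma(\ell))\big).
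\end{aligned}
$$
These functions are smooth, since $\chi$ vanishes near the jumps of the rounding. They are efficiently computable, have poly bounded first derivatives, and satisfy $Q_A+Q_B\ge70$.

Without gates and without certification, the estimates of Proposition 2 use nothing more. Build its system, with $\hat r$ in place of $r$.

*(ii) A fast motion.* Represent the bits of $\hat r$ by $1/8$ and $7/8$. Call an edge of this inner cube *free* if it joins the counter values $j$ and $j+1$ at a fixed $r$, with $j<2^m$ and $\phi([r],j)=0$. Along this edge, $T$ changes only for $[z]=j$. Consequently $\partial_{\hat r}Q_A=0$, for every $z$, at all points within sup-distance $3/16$ of a free edge.

Add inputs $\gamma\ge0$ and $\bar r$. When $\gamma>0$, the point $\bar r$ must lie within sup-distance $1/16$ of a free edge, which can be tested in polynomial time. Let $\psi(\hat r-\bar r)$ be a smooth radial cutoff, equal to 0 within distance $1/16$ and to 1 beyond distance $1/8$.

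Add $\gamma(\bar r-\hat r)$ to the velocity of $\hat r$, and add $\gamma M\psi^2$ to $\Pi$. The expressions (10) continue to use $L(u_y-y)$.

The new term in $\mathring\Omega$ is $\gamma\tau\theta\,\partial_{\hat r}Q_A\,(\bar r-\hat r)$. It vanishes unless $\psi=1$, so it is at most $\tau\gamma M\psi^2$ for a suitable $M$. Thus (H3) persists.

The matrix $\mathsf L$ gains $\gamma$ on the coordinates $\hat r$, and
$$
2\gamma M|\psi\,\nabla\psi\cdot\delta\hat r\,\delta s|\le\tfrac1{100}\gamma M\psi^2\delta s^2+100M\sup|\nabla\psi|^2\,\gamma|\delta\hat r|^2.
$$
Thus (H1) persists, and (H2) is unchanged. Lemma 1 gives a metric and a rate that do not depend on $\gamma$. The family is well conditioned.

*(iii) The routes.* Put the counter at zero in $P_0(r)$ and $P_1(r)$. If $r$ has a witness, route A applies with $\gamma=0$.

If $r$ has no witness, all edges from counter value 0 to $2^m$ are free. Traverse them during B1, and retrace them during B3. To do so, keep the $\hat r$ component of $u_y$ equal to $\hat r$, and take $\bar r=\hat r+\gamma^{-1}d\hat r/dt$, with $\gamma$ so large that $\psi=0$. During B2 we have $Q_B=0$, so route B applies.

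A tractable $W$ therefore decides the given NP set. ∎

## VIII. Noncompact contraction regions

On a noncompact region the separation can hold against all algorithms, with no complexity assumption. Computability of real functions is meant as in [18].

**Theorem 3.** *There is a smooth computable system with five states and a scalar input, ranging over an unbounded set, with the following properties. On the convex forward invariant region*
$$\mathcal C=\mathbb R\times[1,4]\times[-1,2]\times[0,1]\times(0,96]$$
*it has a smooth computable contraction metric of the form (6). It has no incremental Lyapunov function whose values at rational pairs can be computed to arbitrary accuracy.*

*Proof.* Let $\mathcal A,\mathcal B\subset\mathbb N$ be disjoint recursively enumerable sets that no recursive set separates. For example, take the programs that halt on their own code with output 0 and with output 1.

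*(i) The function $\Omega$.* Put $\zeta_n=2^{-j}$ if $n$ enters $\mathcal A$ at stage $j$ of an enumeration, and $\zeta_n=0$ if $n\notin\mathcal A$. This is a computable sequence of reals. For $z>0$, let
$$q_n(z)=\Big(\frac{z-\zeta_n}{z+\zeta_n}\Big)^2.$$
Then $q_n\equiv1$ for $n\in\mathcal B$, and for every $n$,
$$
0\le q_n\le1,\qquad |zq_n'|\le1,\qquad (z-\zeta_n)q_n'=\frac{4\zeta_n}{z+\zeta_n}\,q_n. \tag{15}
$$

All cutoffs below are smooth and computable. Take $\tau$ supported in $[1/4,3/4]$. Take $\chi_0(s)\in[0,1]$ equal to 0 on that interval and to 1 at $s=0$ and $s=1$. Take a bump $\chi\in[0,1]$, supported in $(-1/2,1/2)$ and equal to 1 on $[-1/4,1/4]$.

The state is $(r,\theta,c,s,z)$, with register $y=(r,\theta,c)$ and memory $z$. Define
$$
Q(r,z)=\sum_n\chi(r-n)q_n(z),\qquad R=6(\theta Q+c),\qquad\Omega=\tau R.
$$

*(ii) The system.* Each $n\in\mathcal A$ has two phases, A1 and A2, and each $n\in\mathcal B$ has one phase, B. In each phase a reference $\bar y(t)=(n,\bar\theta,\bar c)$ moves linearly for $0\le t\le1$. Let $\nu=1/48$.

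| Phase | $(\bar\theta,\bar c)$ | $K$ | $\dot z$ |
|---|---|---|---|
| A1 | $(2,\frac23)$ to $(3,\frac13)$ | $25/\zeta_n$ | $-\nu z-K\chi(r-n)(z-\zeta_n)$ |
| A2 | $(3,\frac13)$ to $(3,0)$ | 1 | $-\nu z+\chi_0(s)(\dot{\bar z}+\nu\bar z)$ |
| B | $(3,0)$ to $(2,\frac23)$ | 1 | $-\nu z+\nu\chi_0(s)$ |

In A2, $\bar z$ increases linearly to 1, starting from the value that A1 produces from $z=1$ and $r=n$. In all phases, put $\mathsf L=\operatorname{diag}(K^2,1,1)$ and
$$
\dot y=\dot{\bar y}-\mathsf L(y-\bar y),\qquad\Pi=C\,(y-\bar y)^T\mathsf L(y-\bar y),
$$
where $C$ is a constant chosen below.

Enumerate the phases, and assign them to the intervals $[0,1],[2,3],\dots$ The scalar input ranges over these intervals and selects a phase and a value of $t$. The resulting system (5) is computable and leaves $\mathcal C$ forward invariant.

*(iii) Contraction.* We estimate $\dot R$ on the support of $\tau$, where $\chi_0=0$. By (15), the term with gain $K$ in $\dot z$ contributes at most $-\chi(r-n)^2q_n$ to $\dot R/6$ during A1. Add this contribution, in that phase, to $\dot{\bar\theta}Q+\dot{\bar c}$. In all three phases the sum is at most $-1/3$ when $|r-n|\le1/4$, and at most $2/3$ otherwise. It is therefore at most $-\frac13+16(r-n)^2$.

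Three terms of $\dot R/6$ remain.

- The leak $-\nu z$ contributes at most $4\nu=1/12$.
- The errors in $\theta$ and $c$ contribute at most $\frac1{12}+6(\theta-\bar\theta)^2+6(c-\bar c)^2$.
- The term $\theta\,\partial_rQ\,\dot r$ is at most a constant times $K^2(r-n)^2$, because $\partial_rQ$ is bounded and vanishes for $|r-n|\le1/4$.

Hence $\dot R\le\Pi-1$ for an absolute constant $C$, and (H3) holds.

Hypothesis (H1) follows from $|\partial_y\Pi\,\delta y|\le2\sqrt{C\,\Pi E}$. For (H2), the table gives
$$
\tfrac d{dt}\delta z^2\le-2\nu\,\delta z^2+C'\big(K|\delta r|+|\delta s|\big)|\delta z|,
$$
with $C'$ absolute, and $K^2\delta r^2\le E$. Lemma 1 therefore applies with one constant $M$ for all phases.

*(iv) The encoding.* Let the two states of $P_0(n)$ have $(r,\theta,c,z)=(n,2,\frac23,1)$, with $s=0$ and $s=1$. Define $P_1(n)$ in the same way from $(n,3,0,1)$. On the reference, $\Pi=0$. Thus A1 followed by A2 steers $P_0(n)$ to $P_1(n)$, and B steers $P_1(n)$ to $P_0(n)$.

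Suppose that $W$ were computable. Evaluate the left side of (4) to a fixed rational accuracy smaller than $\kappa(1)$. The sign of the result would define a recursive set separating $\mathcal A$ from $\mathcal B$, a contradiction. ∎

The missing face $z=0$ matters. On a product of closed intervals, a computable metric $G\ge I$ has a computable modulus of continuity on bounded sets, and the polygon argument of Proposition 1 computes $d$.

## IX. Conclusions

For well-conditioned systems without inputs, a contraction metric can always be exchanged for a tractable incremental Lyapunov function. For systems with inputs, the exchange can force exponentially many terms on a polynomial certificate. Under standard complexity assumptions it can defeat every efficient evaluation. In these cases the differential framework of [1] gives a short proof of stability because it never has to evaluate the distance it induces.

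The results have three limitations. They are worst-case statements about constructed systems. They concern time-invariant functions of the two given states, and do not exclude certificates with dynamics of their own. Finally, with bounded inputs the exact complexity is not determined: it lies between separating disjoint NP sets and solving NP, and the number of inputs in our examples grows with $n$. Closing this gap, and deciding whether one bounded input suffices, remain open.

## References

[1] F. Forni and R. Sepulchre, "A differential Lyapunov framework for contraction analysis," *IEEE Trans. Automat. Control* 59 (2014); arXiv:1208.2943.

[2] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica* 34 (1998).

[3] D. Angeli, "A Lyapunov approach to incremental stability properties," *IEEE Trans. Automat. Control* 47 (2002).

[4] D. Wu and G.-R. Duan, "Further geometric and Lyapunov characterizations of incrementally stable systems on Finsler manifolds," *IEEE Trans. Automat. Control* 67 (2022); arXiv:2002.11444.

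[5] Y. Kawano and B. Besselink, "Incremental versus differential approaches to exponential stability and passivity," *IEEE Trans. Automat. Control* 69 (2024).

[6] E. M. Aylward, P. A. Parrilo and J.-J. E. Slotine, "Stability and robustness analysis of nonlinear systems via contraction metrics and SOS programming," *Automatica* 44 (2008).

[7] J. Krajíček, *Bounded Arithmetic, Propositional Logic, and Complexity Theory*, Cambridge University Press, 1995.

[8] M. L. Bonet, T. Pitassi and R. Raz, "On interpolation and automatization for Frege systems," *SIAM J. Comput.* 29 (2000).

[9] M. Minsky and S. Papert, *Perceptrons*, MIT Press, 1969.

[10] A. A. Ahmadi, M. Krstic and P. A. Parrilo, "A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function," *Proc. IEEE CDC-ECC*, 2011.

[11] A. A. Ahmadi and R. M. Jungers, "Lower bounds on complexity of Lyapunov functions for switched linear systems," *Nonlinear Anal. Hybrid Syst.* 21 (2016).

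[12] Y. Zhao, T. Zhao and T. Gan, "Limits of polynomial converse Lyapunov theory: global nonexistence and exponential degree complexity," arXiv:2612.03890, 2026.

[13] H. K. Khalil, *Nonlinear Systems*, 3rd ed., Prentice Hall, 2002.

[14] M. Abadi and L. Lamport, "The existence of refinement mappings," *Theoret. Comput. Sci.* 82 (1991).

[15] R. Bubley and M. Dyer, "Path coupling: a technique for proving rapid mixing in Markov chains," *Proc. IEEE FOCS*, 1997.

[16] J. Krajíček and P. Pudlák, "Some consequences of cryptographical conjectures for $S^1_2$ and EF," *Inform. and Comput.* 140 (1998).

[17] T. Hakoniemi, "Feasible interpolation for polynomial calculus and sums-of-squares," *Proc. ICALP*, 2020.

[18] M. B. Pour-El and J. I. Richards, *Computability in Analysis and Physics*, Springer, 1989.
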